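# Positive-Unlabeled Classification under Almost Every Class-Prior Shift: Four Minimax Rates Attained by Prior-invariant Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier learned from positive and unlabeled (PU) data often has to work under a class-prior that is unknown during training. One can train a single score and move its threshold later, but this has been expected to converge more slowly than the $n^{-1/2}$ rate of direct risk minimization. We show that a suitable score converges faster than $n^{-1/2}$ at almost every test prior, with no assumption on the class-conditional distributions. We determine, for every hypothesis class, the minimax rate of the positive part of the excess risk averaged over the test prior. Apart from trivial classes, the rate is $1/n$ for finite classes, $(\log n)^2/n$ for infinite classes of finite Littlestone dimension, $n^{-2/3}$ for all other VC classes, and constant otherwise. Each upper bound is attained by a score trained without the class-priors, while each lower bound holds for learners that know both priors in advance.

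## 1 Introduction

In positive-unlabeled (PU) classification, the learner sees examples of one class together with examples whose labels are hidden (Elkan and Noto, 2008). The standard methods express the risk through these two samples and minimize it over a hypothesis class (du Plessis et al., 2014; Kiryo et al., 2017). Their objective contains the training class-prior. If the prior shifts at test time, it contains the test prior as well (Charoenphakdee and Sugiyama, 2019).

Nakajima and Sugiyama (2021) removed the priors from training. Their method estimates a density ratio and uses the priors only to place a threshold. They proved a rate of $n^{-1/4}$ and compared it with the $n^{-1/2}$ rate of risk minimization. They attributed the gap to Vapnik's principle that solving a more general problem should be harder. This raises the question of what prior-invariance really costs.

For a fixed prior and a worst-case distribution, $n^{-1/2}$ is optimal (see Talagrand, 1994, for the upper bound, and Mansouri and Ben-David, 2025, for PU data). Even with distribution-dependent constants, the exponent cannot be improved for thresholds on the line (Hanneke and Moran, 2026). Faster rates usually rest on noise conditions (Mammen and Tsybakov, 1999), or on a different loss, such as one with abstention (Bousquet and Zhivotovskiy, 2021).

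However, these lower bounds choose the distributions after the prior is fixed. Under class-prior shift, the distributions stay fixed and the prior moves. We prove that no pair of distributions is hard at many priors, and we determine exactly how hard a pair can be on average. Table 1 gives the answer.

**Table 1.** Minimax rates of the excess zero-one risk, without distributional assumptions.

| Hypothesis class | Example | Worst test prior | Average over test priors (this paper) |
|---|---|---|---|
| Finite, nontrivial | A fixed list of rules | $n^{-1/2}$ | $1/n$ |
| Infinite, finite Littlestone dimension | Sets of at most $k$ integers | $n^{-1/2}$ | $(\log n)^2/n$ |
| Infinite Littlestone, finite VC dimension | Linear classifiers | $n^{-1/2}$ | $n^{-2/3}$ |
| Infinite VC dimension | Finite sets of integers | $1$ | $1$ |

The paper makes three contributions. (i) We prove the last column of Table 1 with matching upper and lower bounds, and show that prior-invariance costs nothing in these rates. (ii) We show that errors in the estimated priors enter the averaged excess risk quadratically. (iii) We show that any method which returns a linear classifier stays at $n^{-1/2}$ even on average, so that the expected comparison is reversed.

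## 2 Preliminaries

This section fixes the criterion, relates it to density ratio estimation, and recalls the tools and the closest earlier results.

### 2.1 Problem formulation

Let $P_+$ and $P_-$ be arbitrary distributions on $\mathbb R^m$, and let $P=\pi P_++(1-\pi)P_-$ with training prior $\pi\in[0,1)$. We observe $n\ge2$ i.i.d. points from $P_+$ and, independently, $n$ from $P$. For unequal samples, our upper bounds hold with the smaller size. The case $\pi=0$ is supervised learning with one sample per class.

A classifier is a measurable $g:\mathbb R^m\to[0,1]$, where $g(x)$ is the probability of predicting positive. We write $Qg=\int g\,dQ$. The risk under the test prior $\pi'$ is
$$R_{\pi'}(g)=\pi'(1-P_+g)+(1-\pi')P_-g .$$

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers. We take $\mathcal H$ countable to avoid measurability questions. A pointwise measurable class, such as the closed halfspaces, can be replaced by a countable subclass with the same optimal risks and the same labelings of finite sets. We assume that $\mathcal H$ is *nontrivial*: it has two members whose difference is not constant. Otherwise its best member is known without data.

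Define
$$\mathcal E_{\pi'}(g)=\Big(R_{\pi'}(g)-\inf_{h\in\mathcal H}R_{\pi'}(h)\Big)_+,\qquad 
\mathcal M_n(\mathcal H)=\inf_{\hat g}\ \sup_{P_+,P_-}\ \mathbf E\int_0^1\mathcal E_{\pi'}(\hat g_{\pi'})\,d\pi' .$$
The infimum is over all learners, which may use $\pi$ and $\pi'$ during training. A classifier outside $\mathcal H$ can beat $\mathcal H$ at some priors. The positive part prevents such gains from hiding losses at other priors.

The symbols $\mathbf E,\mathbf P$ refer to training. The symbols $\mathbb E,\Pr$ refer to a fresh point, given the outcome of training. Constants $C$ are absolute, constants $C_\pi$ depend only on $\pi$, and both may change from line to line.

### 2.2 Density ratios and prior-invariant scores

Toss a fair coin $Y\in\{0,1\}$, and draw $X$ from $P_+$ if $Y=1$ and from $P$ if $Y=0$. The PU data yield $n$ i.i.d. copies of $(X,Y)$ without knowledge of $\pi$. The conditional mean of $Y$ is $r^*/(1+r^*)$, where $r^*$ is the density ratio of $P_+$ to $P$.

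A *score* assigns to each $x$ a distribution on $[0,1]$. We write $S$ for a draw from it at $X$, independent of $Y$ given $X$. Thus $S/(1-S)$ serves as a density ratio model. The score is *prior-invariant* if it is trained without $\pi$ and $\pi'$. Its classifiers are
$$g_t(x)=\Pr(S>t\mid X=x),\qquad t\in[0,1].$$
Section 4.3 removes the randomization when the distributions have densities. Put
$$G_t(g)=\mathbb E[(Y-t)g(X)],\qquad \rho_t(g)=\Big(\sup_{h\in\mathcal H}G_t(h)-G_t(g)\Big)_+ .$$
The next statement is a form of the reduction of Charoenphakdee and Sugiyama (2019).

**Proposition 1.** *Let $t=t(\pi')=(1-\pi')/(1+\pi-2\pi\pi')$. This is a decreasing map from $[0,1]$ into $[0,1]$, and for every $g$,*
$$\mathcal E_{\pi'}(g)\le\frac4{1-\pi}\,\rho_t(g),\qquad \Big|\frac{d\pi'}{dt}\Big|\le\frac4{1-\pi}.$$

At test time we use $g_{t(\pi')}$. On the density ratio scale, this is the threshold of Nakajima and Sugiyama (2021).

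### 2.3 Combinatorial dimensions

Let $d\ge1$ be the VC dimension of $\mathcal H$. We use two standard facts (Blumer et al., 1989).

* **Sauer's lemma.** The logarithm of the number of labelings that $\mathcal H$ induces on $k$ points is at most $2d\log(e+k/d)$.
* **Net theorem.** Given $k\ge1$ i.i.d. points, with probability at least $1-\delta$, any two members of $\mathcal H$ that agree on them disagree with probability at most $C(d\log(e+k/d)+\log(1/\delta))/k$. Hence the largest such disagreement has mean at most $Cd\log(e+k/d)/(k+1)$, for all $k\ge0$.

The *threshold dimension* $T$ is the supremum of the $k$ for which there are points $x_1,\dots,x_k$ and $h_1,\dots,h_k\in\mathcal H$ with $h_j(x_i)=1\{j\le i\}$. We have $d\le T$. By results of Shelah and Hodges, $T$ is finite exactly when the Littlestone dimension is finite (see Alon et al., 2019, Theorem 3).

### 2.4 Omniprediction

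A score that serves many losses is called an omnipredictor (Gopalan et al., 2022). The rate $\sqrt{d/n}$ is attainable for all cost-sensitive losses at once, up to logarithms (Okoroafor et al., 2025; Gibbs and Tibshirani, 2026).

The closest works are Okoroafor (2026) and Liu et al. (2026). For finite classes of real-valued predictors, they obtain the rate $n^{-2/3}$ up to logarithms. The first treats swap-agnostic learning with Lipschitz proper losses, and the second treats all mixable proper losses at once. Such losses are weighted averages of cost-sensitive losses, so their arguments can be adapted to give the exponent $2/3$ for our criterion, with logarithmic factors.

Our Lemma 1 is a weighted version of Okoroafor's second-order multicalibration, and Proposition 2 uses a cancellation found in both papers. Their rates are already optimal for classes of two or three predictors, so the distinctions in Table 1 do not arise there. The main new steps here are the threshold-dimension argument in Theorem 3, the removal of all logarithms in Theorem 2, and the $(\log n)^2/n$ lower bound.

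## 3 Minimax rates under class-prior shift

We first state the rates and then describe the scores that attain them. Appendix A contains the proofs.

### 3.1 The four rates

**Theorem 1.** *For every nontrivial $\mathcal H$ and every $\pi\in[0,1)$, as $n\to\infty$,*
$$\mathcal M_n(\mathcal H)=\begin{cases}
\Theta(1/n)&\text{if }\mathcal H\text{ is finite},\\
\Theta((\log n)^2/n)&\text{if }\mathcal H\text{ is infinite and }T<\infty,\\
\Theta(n^{-2/3})&\text{if }T=\infty\text{ and }d<\infty,\\
\Theta(1)&\text{if }d=\infty.
\end{cases}$$
*The constants depend only on $\mathcal H$ and $\pi$. In each case, a prior-invariant score attains the rate.*

Finite Littlestone dimension is the condition for adversarial online learnability. Theorem 1 shows that it also decides the exponent in this i.i.d. problem.

### 3.2 Excess risk bounds

The first bound covers every VC class.

**Theorem 2.** *If $d<\infty$, the score of Algorithm 2 satisfies, for all $P_+$ and $P_-$,*
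$$\mathbf E\int_0^1\mathcal E_{\pi'}(g_{t(\pi')})\,d\pi'\le\frac{C}{(1-\pi)^2}\Big(\frac dn\Big)^{2/3}.$$

The second bound controls the set of hard priors. Its algorithm needs neither $d$ nor $T$, and it retains the usual guarantee at every prior up to a logarithm.

**Theorem 3.** *Let $d<\infty$, $\delta\in(0,1)$, and $\tau=C_0(d\log n+\log(1/\delta))/n$ for a sufficiently large absolute constant $C_0$. With probability at least $1-\delta$, the score of Algorithm 1 satisfies $\mathcal E_{\pi'}(g_{t(\pi')})\le C_\pi\sqrt\tau$ for all $\pi'$, and*
$$\mathrm{Leb}\{\pi':\mathcal E_{\pi'}(g_{t(\pi')})>\varepsilon\}\le C_\pi\min\Big\{\frac{\tau^2}{\varepsilon^3},\frac{T\tau}{\varepsilon}\Big\}\qquad\text{for all }\varepsilon\ge\frac{8\tau}{1-\pi}.$$
*Consequently,*
$$\mathbf E\int_0^1\mathcal E_{\pi'}(g_{t(\pi')})\,d\pi'\le C_\pi\frac{Td(\log n)^2}{n}.$$

The idea is as follows. A hypothesis can beat a well-calibrated score at threshold $t$ only if it mostly agrees with $1\{S>t\}$ away from $t$, and only if the score has enough mass near $t$. The mass requirement limits the number of separated hard thresholds. Moreover, the hypotheses that win at separated thresholds are almost nested, so they form a threshold pattern in $\mathcal H$.

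For the lower bounds, say that $\mathcal H$ has *$k$ chains of length $\ell$* if there are $k$ disjoint ordered sets of $\ell$ points such that $\mathcal H$ realizes every labeling that is nondecreasing on each set.

**Theorem 4.** *There is an absolute $c>0$ such that, for every $\pi$:*

(a) *$\mathcal M_n(\mathcal H)\ge c/n$ for every nontrivial $\mathcal H$;*

(b) *$\mathcal M_n(\mathcal H)\ge c(\log n)^2/n$ for all large $n$ if $\mathcal H$ is infinite and $T<\infty$;*

(c) *$\mathcal M_n(\mathcal H)\ge c(k/n)^{2/3}$ if $k\le n$ and $\mathcal H$ has $k$ chains of length $2\lceil(n/k)^{1/3}\rceil$.*

Halfspaces in $\mathbb R^m$ have $d=m+1$. They also have $m$ chains of any length, one on each positive coordinate axis. For them, $\mathcal M_n$ is therefore of order $(m/n)^{2/3}$ for all $n\ge m$, with constants depending only on $\pi$.

### 3.3 Algorithms

Both algorithms use the following procedure. Here $Z$ is an input that contains $X$ and possibly earlier scores. The procedure returns a bin $\kappa$ and a prediction $V$ inside that bin.

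**Lemma 1 (Calibrate).** *Fix $0=b_0<\dots<b_K=1$. Fix finitely many tests $\phi_j(z,k)\in[-1,1]$, $k\in\{1,\dots,K\}$, with rates $\lambda_j\in(0,1/2]$ and weights $p_j>0$ satisfying $\sum_jp_j\le1$. From $N$ i.i.d. copies of $(Z,Y)$, one can construct a randomized map $z\mapsto(\kappa,V)$ with $V\in[b_{\kappa-1},b_\kappa]$ such that, for all $j$,*
$$\mathbb E[(Y-V)\phi_j(Z,\kappa)]\le2\lambda_j\mathbb E[\phi_j(Z,\kappa)^2]+\frac{2\log(1/p_j)+\Lambda}{N\lambda_j}.$$
*Here $\Lambda\ge0$ does not depend on $j$, and $\mathbf P(\Lambda>u)\le e^{-u}$ for all $u\ge0$.*

**Algorithm 1 (one-stage score).**

1. Form $\mathcal H_0\subseteq\mathcal H$ by keeping one hypothesis for each labeling of the first $\lfloor n/2\rfloor$ inputs.
2. Run Calibrate on the remaining data with $Z=X$, $K=n$ and $b_k=k/n$. Use the tests $h(x)-1\{k>l\}$ for $h\in\mathcal H_0$ and $0\le l\le n$. Include each test with each rate $2^{-1},\dots,2^{-n}$, and use equal weights summing to one.
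3. Return $S=\kappa/n$.

Algorithm 1 pays $d\log n$ for a global net. Algorithm 2 avoids this by refining the score in stages, with nets built inside the current level sets. Each refinement uses the next lemma.

**Lemma 2 (Split).** *Let $A$ be a known set with unknown mass $M=\Pr(Z\in A)$. Let $c\in(0,1)$, let $w\le1/2$ be a power of $1/2$, and let $Nw^2\ge1$. From $2N$ i.i.d. copies of $(Z,Y)$, one can construct a randomized partition of $A$ into $A^-$ and $A^+$ such that*
$$\zeta^-=\Big(\sup_{h\in\mathcal H}\mathbb E[(Y-c-w)h(X)1_{A^-}]\Big)_+,\qquad
\zeta^+=\Big(\sup_{h\in\mathcal H}\mathbb E[(c-w-Y)(1-h(X))1_{A^+}]\Big)_+$$
*satisfy*
$$\mathbf E[\zeta^-+\zeta^+]\le\frac{Cd}{Nw}\log\Big(e+\frac{NMw^2}{d}\Big).$$

Let $\gamma=(d/n)^{1/3}$, $w_k=2^{-2-\lceil k/2\rceil}$ for $k\ge1$, and $u_k=\sum_{j>k}w_j$. Each step size occurs twice. Hence $u_0=1/2$, and $2w_k\le u_k\le3w_k$ for $k\ge1$.

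**Algorithm 2 (multi-stage score).**

1. If $\gamma>1/32$, return $S=1/2$. Otherwise set $S_0=1/2$ and choose an even $L$ with $\gamma\le w_L<2\gamma$.
2. At stage $k=1,\dots,L$, take $2N_k$ fresh observations, where $N_k=\lfloor(n/16)\sqrt{w_L/w_k}\rfloor$. Draw $S_{k-1}$ independently for each, and put $Z=(X,S_{k-1})$. For each possible value $c$ of $S_{k-1}$, apply Split to $A=\{S_{k-1}=c\}$ with parameters $c$ and $w_k$.
3. At stages $k<L$, set $S_k=c\pm w_k$ on $A^\pm$. At stage $L$, return $S=c\pm u_{L-1}$ on $A^\pm$.

Both algorithms enumerate the labelings of a sample. We make no claim of computational efficiency when $d$ is large.

## 4 Discussions

We now draw consequences for a fixed prior, for estimated priors, and for the comparison with risk minimization.

### 4.1 Convergence at a fixed class-prior

Because the integrand is non-negative, the averaged bounds control individual priors.

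**Corollary 1.** *Let $d<\infty$, let $a_n$ be the rate in Theorem 1, and fix $P_+$ and $P_-$. Train the corresponding score on the first $2^{\lfloor\log_2n\rfloor}$ points of each sample. For Lebesgue-almost every $\pi'$ and every $\epsilon>0$, almost surely,*
$$\mathcal E_{\pi'}(g_{t(\pi')})=o\big(a_n(\log n)^{1+\epsilon}\big).$$

Thus, for every pair of class-conditional distributions, the square-root rate is confined to a null set of priors.

### 4.2 Excess risk bound with estimated class-priors

In practice the threshold is computed from estimates $\hat\pi$ and $\hat\pi'$. If $\pi,\hat\pi\le\bar\pi<1$, differentiating the formula for $t$ shows that its error is at most $(|\hat\pi-\pi|+|\hat\pi'-\pi'|)/(1-\bar\pi)^2$. The bound of Nakajima and Sugiyama (2021) is linear in this error. On average, the dependence is quadratic.

**Proposition 2.** *With probability at least $1-\delta$, the score of Algorithm 1 satisfies, for all $\alpha\ge0$,*
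$$\int_0^1\ \sup_{\hat t\in[0,1]:\,|\hat t-t(\pi')|\le\alpha}\mathcal E_{\pi'}(g_{\hat t})\,d\pi'\le C_\pi(\tau^{2/3}+\alpha^2).$$

The supremum allows the estimates to depend on the training data. Accuracy $n^{-1/3}$ in the priors is therefore enough to keep the exponent $2/3$. Some assumption is needed to estimate the priors at any rate (Blanchard et al., 2010). The support condition of Scott (2015), for example, gives $\sqrt{\log n/n}$ from samples of size $n$.

### 4.3 Deterministic scores

**Proposition 3.** *Suppose that $P_+$ and $P_-$ have no atoms. Using $n$ further copies of $X$, any score can be converted during training into a deterministic function of $x$ whose classifiers $\tilde g_t$ satisfy $\mathbf E|G_t(\tilde g_t)-G_t(g_t)|\le C/n$ for every $t$.*

After splitting the sample in half, the upper bounds in expectation in Theorems 1–3 therefore hold for deterministic scores whenever densities exist.

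### 4.4 Comparison with risk minimization

Our scores can produce classifiers outside $\mathcal H$. This freedom is necessary in general.

**Proposition 4.** *Let $\mathcal H$ be the closed halfspaces of $\mathbb R^m$. Every learner that returns a member of $\mathcal H$, or a mixture of members, satisfies*
$$\sup_{P_+,P_-}\mathbf E\int_0^1\mathcal E_{\pi'}(\hat g_{\pi'})\,d\pi'\ge\frac1{108\sqrt n},$$
*even if it knows both priors and is retrained for each $\pi'$.*

This applies to unbiased and non-negative PU classification with a linear model, whatever surrogate loss is used. Against the same benchmark, Algorithm 2 is trained once, without either prior, and attains $(m/n)^{2/3}$.

## 5 Conclusions

We determined the minimax rate of PU classification, averaged over class-prior shifts, for every hypothesis class. There are four nontrivial rates, and prior-invariant scores attain all of them. For a VC class, convergence is faster than $n^{-1/2}$ at almost every test prior, without any noise condition. Efficient algorithms and the exact dependence on unequal sample sizes remain open.

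## Appendix A Proofs

For a score $S$, write $\Delta_{h,t}=h(X)-1\{S>t\}$. Then
$$G_t(h)-G_t(g_t)=\mathbb E[(Y-t)\Delta_{h,t}],$$
and $\rho_t\le1$. We also use the bound $\mathbf E[1/(B+1)]\le1/((N+1)M)$ for $B\sim\mathrm{Bin}(N,M)$.

### A.1 Proof of Proposition 1

Let $D=1+\pi-2\pi\pi'\in(0,2]$. We have $2G_t(g)=(1-t)P_+g-tPg$. Substituting $P$ and $t$ gives
$$\frac{2D}{1-\pi}G_t(g)=\pi'P_+g-(1-\pi')P_-g=\pi'-R_{\pi'}(g).$$
Also $dt/d\pi'=-(1-\pi)/D^2$, $t(0)=1/(1+\pi)$ and $t(1)=0$. The claims follow. ∎

### A.2 Proof of Theorem 1

The lower bounds come from Theorem 4. If $T=\infty$, there is one chain of every length, so (c) applies with $k=1$. If $d=\infty$, a shattered set of $2n$ points gives (c) with $k=n$.

Theorems 3 and 2 give the second and third upper bounds, and the fourth is trivial.

For finite $\mathcal H$, partition $\mathbb R^m$ into $Q\le2^{|\mathcal H|}$ cells on which every hypothesis is constant. Let $\eta$ be the mean of $Y$ on the cell of $X$. Let $S$ be the corresponding sample mean, or $1/2$ if the cell has no observations. Among classifiers that are constant on cells, $1\{\eta>t\}$ maximizes $G_t$. Hence
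$$\int_0^1\rho_t(g_t)\,dt\le\mathbb E\int_0^1|\eta-t|\,1\{t\text{ lies between }\eta\text{ and }S\}\,dt=\tfrac12\mathbb E(\eta-S)^2 .$$
On a cell with $B$ observations, the mean squared error is at most $1/(2(B+1))$. The last display therefore has expectation at most $Q/(4n)$. Apply Proposition 1. ∎

### A.3 Proof of Theorem 2

We may assume $\gamma\le1/32$, since otherwise the bound is trivial. Because $\sum_{k\le L}\sqrt{w_L/w_k}<7$, the algorithm uses fewer than $n$ observations. Also
$$N_k\ge\frac n{32}\sqrt{w_L/w_k},\qquad N_kw_k^2\ge\frac{n\gamma^2}{32}=\frac d{32\gamma}\ge1.$$
Thus Lemma 2 applies at each stage, conditionally on the earlier stages. Let $\zeta_{k,c}$ denote $\zeta^-+\zeta^+$ for the cell $\{S_{k-1}=c\}$.

**Decomposition of the excess risk.** The random intervals $I_k=[S_k-u_k,S_k+u_k]$, $0\le k<L$, are nested, and $I_0=[0,1]$. The final score is an endpoint of $I_{L-1}$.

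Fix a non-dyadic $t\in(0,1)$. Call an outcome *settled at stage $k<L$* if $t\in I_{k-1}\setminus I_k$, and *settled at stage $L$* if $t\in I_{L-1}$. Every outcome is settled exactly once. The outcomes settled at stage $k$ form a union of sets $A^\pm$ from that stage.

Suppose that $k<L$ and that the part $A^-$ of the cell $\{S_{k-1}=c\}$ is settled. Then
$$c+w_k\le c+u_k-w_k<t\le c+4w_k,$$
and $S<t$ on $A^-$. So, for every $h\in\mathcal H$,
$$\mathbb E[(Y-t)\Delta_{h,t}1_{A^-}]\le\mathbb E[(Y-c-w_k)h(X)1_{A^-}]\le\zeta^- .$$
Symmetrically, a settled $A^+$ has $c-4w_k\le t<c-w_k$ and $S>t$, and it contributes at most $\zeta^+$.

A cell settled at stage $L$ has $|t-c|\le4w_L$, with $S<t$ on $A^-$ and $S>t$ on $A^+$. Replacing $t$ by $c\pm w_L$ shows that it contributes at most $\zeta_{L,c}+5w_L\Pr(S_{L-1}=c)$.

These bounds are non-negative and do not depend on $h$. Therefore
$$\rho_t(g_t)\le\sum_{k=1}^L\sum_c\zeta_{k,c}1\{|t-c|\le4w_k\}+5w_L\Pr(|t-S_{L-1}|\le4w_L),$$
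and integration gives
$$\int_0^1\rho_t(g_t)\,dt\le8\sum_{k=1}^Lw_k\sum_c\zeta_{k,c}+40w_L^2. \tag{1}$$

**Summation over stages.** The values of $S_{k-1}$ are multiples of $w_k$ in $(0,1)$. So stage $k$ has at most $1/w_k$ cells, whose masses sum to one. Lemma 2 and concavity of the logarithm yield
$$w_k\,\mathbf E\sum_c\zeta_{k,c}\le\frac{Cd}{N_kw_k}\log\Big(e+\frac{nw_k^3}d\Big)\le\frac{Cd}{nw_L}\sqrt{\frac{w_L}{w_k}}\,\log\Big(e+8\frac{w_k^3}{w_L^3}\Big).$$
The ratios $w_k/w_L$ are powers of two, each occurring twice. The sum over $k$ is thus at most $Cd/(nw_L)\le C\gamma^2$. Combine this with (1) and Proposition 1. ∎

### A.4 Proof of Theorem 3

**Calibration.** Algorithm 1 has at most $(n+1)^{d+2}$ pairs of a test and a rate. Put $\ell=(d\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, the following two statements hold. First, by the net theorem, each $h\in\mathcal H$ differs from some $h_0\in\mathcal H_0$ with probability at most $C\ell$. Second, $\Lambda\le\log(2/\delta)$.

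We have $1\{S>t\}=1\{\kappa>\lfloor nt\rfloor\}$. So $\Delta_{h_0,t}$ is one of the tests, and Lemma 1 gives
$$\mathbb E[(Y-V)\Delta_{h_0,t}]\le\min_{\lambda\in\{2^{-1},\dots,2^{-n}\}}\Big(2\lambda\,\mathbb E|\Delta_{h_0,t}|+\frac{C\ell}\lambda\Big)\le C\sqrt{\ell\,\mathbb E|\Delta_{h_0,t}|}+C\ell .$$
For the last step, take $\lambda$ within a factor two of $\min\{1/2,\sqrt{\ell/\mathbb E|\Delta_{h_0,t}|}\}$.

Replacing $V$ by $S$ costs at most $1/n$, and replacing $h_0$ by $h$ costs at most $C\ell$. Furthermore, $(S-t)\Delta_{h,t}=-|S-t||\Delta_{h,t}|$. For $C_0$ large enough, we obtain, for all $h\in\mathcal H$ and $t\in[0,1]$,
$$G_t(h)-G_t(g_t)\le\sqrt{\tau\,\mathbb E|\Delta_{h,t}|}+\tau-\mathbb E\big[|S-t||\Delta_{h,t}|\big]. \tag{2}$$
In particular, $\rho_t(g_t)\le\min\{1,\sqrt\tau+\tau\}\le2\sqrt\tau$. This proves the first claim.

**Hard thresholds at one scale.** For $a\in\{1,1/2,1/4,\dots\}$, put $w=2\sqrt{2\tau/a}$. Let $B_a$ be the set of $t\in[0,1]$ that have a *witness* $h\in\mathcal H$ satisfying
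$$a\le\mathbb E|\Delta_{h,t}|<2a,\qquad \mathbb E\big[|S-t||\Delta_{h,t}|\big]\le\sqrt{2\tau a}=\frac{aw}2 .$$
Suppose $\rho_t(g_t)>\varepsilon\ge2\tau$. By (2), some $h$ satisfies both $\mathbb E|\Delta_{h,t}|>\varepsilon^2/(4\tau)$ and $\mathbb E[|S-t||\Delta_{h,t}|]\le\sqrt{\tau\mathbb E|\Delta_{h,t}|}$. Hence
$$\{t:\rho_t(g_t)>\varepsilon\}\subseteq\bigcup_{a>\varepsilon^2/(8\tau)}B_a. \tag{3}$$
For $t\in B_a$ with witness $h$, Markov's inequality at distances $w$ and $2w$ gives
$$\Pr(|S-t|<w)\ge a/2,\qquad \Pr(\Delta_{h,t}\ne0,\ |S-t|\ge2w)\le a/4. \tag{4}$$

Let $t_1<\dots<t_Q$ be points of $B_a$ with gaps at least $3w$. We claim that
$$Q\le\min\{2/a,\ 4T+1\}. \tag{5}$$
The events $\{|S-t_i|<w\}$ are disjoint, so (4) gives $Q\le2/a$.

For the other bound, let $q=\lfloor Q/2\rfloor$. For $1\le i,j\le q$, let $h_j$ be a witness of $t_{2j-1}$, and let $W_i=\{|S-t_{2i}|<w\}$. By (4), the event
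$$F=\bigcup_{j\le q}\{\Delta_{h_j,t_{2j-1}}\ne0,\ |S-t_{2j-1}|\ge2w\}$$
has probability at most $qa/4$. The $W_i$ are disjoint, and each has probability at least $a/2$. So at least $q/2$ of them are not contained in $F$.

For each such $i$, choose an outcome in $W_i\setminus F$, and let $x_i$ be its input. At this outcome, $S$ is at distance at least $2w$ from every $t_{2j-1}$. Therefore
$$h_j(x_i)=1\{S>t_{2j-1}\}=1\{j\le i\}\qquad\text{for all }j\le q .$$
Restricting $j$ to the chosen indices gives a threshold pattern of size at least $q/2$. Thus $q\le2T$, which proves (5).

**Summation over scales.** Take a maximal $3w$-separated subset of $B_a$. By (5), $B_a$ is covered by at most $\min\{2/a,4T+1\}$ intervals of length $6w$. Summing the two geometric series in (3) gives
$$\mathrm{Leb}\{t:\rho_t(g_t)>\varepsilon\}\le C\min\{\tau^2/\varepsilon^3,\ T\tau/\varepsilon\}\qquad(\varepsilon\ge2\tau).$$
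Proposition 1 transfers this to $\pi'$.

Finally, take $\delta=1/n$ and integrate over $\varepsilon\le1$. On the event (2), we get $\int_0^1\rho_t(g_t)\,dt\le2\tau+CT\tau\log n$. Its complement contributes at most $1/n$ to the expectation. ∎

### A.5 Proof of Theorem 4

We fix a finitely supported $P_-=\nu$ and let $P_+=(1+f)\nu$, where $\nu f=0$ and $|f|\le1/2$. We give the learner $\nu$ and $2n$ points from $P_+$. This can only help it, since it can simulate both PU samples.

Put $\theta=1/\pi'-2$. Then $\mathcal E_{\pi'}(g)=\pi'L^f_\theta(g)$, where
$$L^f_\theta(g)=\Big(\sup_{h\in\mathcal H}\nu[(f-\theta)(h-g)]\Big)_+ .$$
We have $|d\pi'|=\pi'^2\,d\theta$, and $\pi'\in[1/3,1]$ for $\theta\in[-1,1]$. Indexing the learner by $\theta$,
$$\int_0^1\mathcal E_{\pi'}(\hat g_{\pi'})\,d\pi'\ge\frac1{27}\int_{-1}^1L^f_\theta(\hat g_\theta)\,d\theta. \tag{6}$$
For two choices $f$ and $f'$, the $\chi^2$ bound shows that the Kullback–Leibler divergence between the sample laws is at most $4n\,\nu[(f-f')^2]$. By Pinsker's inequality,
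$$n\,\nu[(f-f')^2]\le1/8\quad\Longrightarrow\quad\text{their total variation distance is at most }1/2. \tag{7}$$

**(a)** Choose $h,h'\in\mathcal H$ and points $x,x'$ with $(h-h')(x)-(h-h')(x')\ge1$. Let $\nu$ be uniform on $\{x,x'\}$. Let $f=\epsilon(1_x-1_{x'})$ with $\epsilon=1/(6\sqrt n)$. For every $g$ and every $\theta\in[0,\epsilon/8]$,
$$L^f_\theta(g)+L^{-f}_\theta(g)\ge\nu[f(h-h')]-2\theta\ge\epsilon/4 .$$
By (7), the two expected losses sum to at least $\epsilon/8$. Integrate over $\theta$ and apply (6).

**(b) Step 1: finding singletons.** We use a standard Ramsey argument (compare Li et al., 2022). Start with $\mathcal H$. At step $i$, choose a point $x_i$ at which the remaining hypotheses disagree. Choose a label $y_i$ that infinitely many of them give to $x_i$, and a remaining $h_i$ with $h_i(x_i)\ne y_i$. Then keep only the hypotheses with label $y_i$. This ensures $h_j(x_i)=y_i$ for $j>i$.

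By Ramsey's theorem, we may pass to an infinite subsequence on which $y_i=y$, and $h_j(x_i)=z$ for all $j<i$. If $z\ne y$, then $h_j(x_i)$ is either $1\{j\le i\}$ or $1\{j>i\}$. Both force $T=\infty$, the second after reversing a finite segment and shifting one index. Hence $z=y$, and $h_j(x_i)$ is either $1\{i=j\}$ or $1\{i\ne j\}$.

The loss is unchanged by $(f,\theta,h,g)\mapsto(-f,-\theta,1-h,1-g)$. We may therefore assume the first case.

**Step 2: the construction.** We hide one perturbation at each of many scales. Put $J=\lfloor\frac14\log_4n\rfloor$. For $1\le j\le J$, put
$$N_j=4^j\lceil n^{1/4}\rceil,\qquad v_j=\frac1{2JN_j},\qquad a_j=\sqrt{\frac{\log n}{32\,nv_j}} .$$
Then $a_{j+1}=2a_j$ and $v_{j+1}a_{j+1}=v_ja_j/2$. Since $N_J\le2\sqrt n$, we have $a_J\le1/2$ for large $n$.

From the points of Step 1, form $J$ disjoint groups. Group $j$ consists of $N_j$ pairs $(x_{j,i},x'_{j,i})$, and each of its points has $\nu$-mass $v_j$. Choose independent uniform indices $I_j\in\{1,\dots,N_j\}$. Set $f(x_{j,I_j})=a_j$, $f(x'_{j,I_j})=-a_j$, and $f=0$ elsewhere.

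**Step 3: the learner's gain.** Fix $j$ and $\theta\in[a_j/4,a_j/2]$. Call $\nu[(f-\theta)g]$ the gain of $g$. The singleton at $x_{j,I_j}$ has gain at least $v_ja_j/2$.

Consider group $l$, and write $g_i=\hat g_\theta(x_{l,i})$. The learner's gain on this group is at most
$$v_l\Big(a_lg_{I_l}-\theta\sum_ig_i\Big).$$
This is non-positive if $l\le j-2$, because then $a_l\le\theta$. In all cases it is at most $v_la_l\bar g_{I_l}$, where $\bar g_i=g_i\,1\{\sum_sg_s\le a_l/\theta\}$.

Condition on the indices of the other groups. Let $\mathbf E_i$ refer to $I_l=i$, and let $\mathbf E_0$ refer to the law with $f=0$ on group $l$. Under $\mathbf E_0$, the likelihood ratio between these laws has second moment
$$(1+2v_la_l^2)^{2n}\le e^{4nv_la_l^2}=n^{1/8}.$$
The Cauchy–Schwarz and Jensen inequalities give
$$\frac1{N_l}\sum_i\mathbf E_i\bar g_i\le\Big(\frac{n^{1/8}}{N_l}\,\mathbf E_0\sum_i\bar g_i\Big)^{1/2}\le\Big(\frac{n^{1/8}a_l}{N_l\theta}\Big)^{1/2}\le2n^{-1/16},$$
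where we used $a_l/\theta\le4\cdot2^{l-j}$.

Since $\sum_{l\ge j-1}v_la_l\le4v_ja_j$, the learner's expected total gain is at most $8n^{-1/16}v_ja_j$. For large $n$, its expected loss is thus at least $v_ja_j/4$. The intervals $[a_j/4,a_j/2]$ have disjoint interiors, so the expected integrated loss is at least
$$\sum_{j=1}^J\frac{v_ja_j^2}{16}=\frac{J\log n}{512\,n}.$$
Some choice of the indices attains this average. Now apply (6).

**(c)** We use the usual hypercube for monotone estimation (Birgé, 1987). Let $K=\lceil(n/k)^{1/3}\rceil$. Index chain $l$ in increasing order as $x_{l,i}$, $i\in\{-K,\dots,-1,1,\dots,K\}$. Let $\nu$ be uniform on all $2kK$ points. For $\sigma\in\{0,1\}^{k\times K}$, put
$$f(x_{l,\pm i})=\pm\frac{2i-1+\sigma_{l,i}}{4K},\qquad1\le i\le K .$$
This function increases along each chain, so $\mathcal H$ realizes $1\{f>\theta\}$. Hence
$$L^f_\theta(g)=\nu\big[\,|f-\theta|\,|1\{f>\theta\}-g|\,\big].$$
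Flipping one coordinate of $\sigma$ gives $\nu[(f-f')^2]=1/(16kK^3)\le1/(16n)$. So (7) applies.

Fix $(l,i)$, and let $\theta$ lie in the middle half of $[(2i-1)/(4K),\,2i/(4K)]$. This range has length $1/(8K)$. In it, $|f(x_{l,i})-\theta|\ge1/(16K)$, and the correct label of $x_{l,i}$ is $\sigma_{l,i}$. For uniform $\sigma$, (7) implies $\mathbf E|\sigma_{l,i}-\hat g_\theta(x_{l,i})|\ge1/4$.

Summing over $(l,i)$, the expected integrated loss is at least $1/(1024K^2)$. Since $K\le2(n/k)^{1/3}$, the claim follows from (6). ∎

### A.6 Proof of Lemma 1

We combine defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007).

Set $W_{j,0}=p_j$. In round $i$, let $F(z,k)=\sum_jW_{j,i-1}\lambda_j\phi_j(z,k)$, and define a randomized map as follows.

* If $F(z,1)\le0$, take $(\kappa,V)=(1,0)$.
* Otherwise, if $F(z,K)\ge0$, take $(\kappa,V)=(K,1)$.
* Otherwise, take the first $l$ with $F(z,l)>0\ge F(z,l+1)$. Set $V=b_l$, and randomize $\kappa\in\{l,l+1\}$ so that $F(z,\kappa)$ has mean zero.

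In each case, $(y-V)F(z,\kappa)$ has non-positive mean for both values of $y$.

Let $a_{j,i}\in[-1,1]$ be the mean of $(Y_i-V)\phi_j(Z_i,\kappa)$ over this randomization. Update $W_{j,i}=W_{j,i-1}(1+\lambda_ja_{j,i})$. The weights stay positive and their sum does not increase. Hence
$$\prod_{i\le N}(1+\lambda_ja_{j,i})\le1/p_j. \tag{8}$$

Let $A_{j,i}=\mathbb E[(Y-V)\phi_j(Z,\kappa)]$ and $B_{j,i}=\mathbb E[\phi_j(Z,\kappa)^2]$ under the map of round $i$. Given the earlier rounds, $a_{j,i}$ has mean $A_{j,i}$ and second moment at most $B_{j,i}$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, successive conditioning shows that
$$U_j=\prod_{i\le N}\frac{\exp(\lambda_jA_{j,i}-2\lambda_j^2B_{j,i})}{1+\lambda_ja_{j,i}}$$
has expectation at most one.

Put $\Lambda=(\log\sum_jp_jU_j)_+$. Markov's inequality gives the stated tail bound. From (8) and $U_j\le e^\Lambda/p_j$, we obtain
$$\sum_{i\le N}(\lambda_jA_{j,i}-2\lambda_j^2B_{j,i})\le2\log(1/p_j)+\Lambda .$$
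Return the uniform mixture of the $N$ maps, and divide by $N\lambda_j$. ∎

### A.7 Proof of Lemma 2

The case $M=0$ is trivial. We chain along nested subsamples, a device also used by Livni and Singla (2026).

**Nets inside $A$.** Let $J=\log_2(1/w)$ and $n_j=\lfloor4^jw^2N\rfloor$ for $0\le j\le J$. Then $n_j\ge4^jw^2N/2$ and $n_J=N$.

Among the first $n_j$ observations, keep the $B_j$ that lie in $A$. Let $\mathcal H_j\subseteq\mathcal H$ contain one representative of each labeling of their inputs, and let $\Pi_jh$ be the representative of $h$. Note that $\Pi_jh$ determines $\Pi_{j-1}h$. Put
$$\epsilon_j=\sup\{\Pr(Z\in A,\ h(X)\ne h'(X)):\Pi_jh=\Pi_jh'\},\qquad \Gamma=d\log(e+NMw^2/d).$$
Since $B_j\sim\mathrm{Bin}(n_j,M)$, Sauer's lemma and Jensen's inequality give
$$\mathbf E\log|\mathcal H_j|\le C(j+1)\Gamma. \tag{9}$$
Apply the net theorem to the conditional law on $A$, given $B_j$. An increasing and a decreasing function of $B_j$ have non-positive covariance, so
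$$\mathbf E\epsilon_j\le CMd\,\mathbf E\frac{\log(e+B_j/d)}{B_j+1}\le\frac{Cd\log(e+n_jM/d)}{n_j}\le\frac{C(j+1)\Gamma}{4^jw^2N}. \tag{10}$$

**The partition.** Run Calibrate on the last $N$ observations, with $K=2$ and $b_1=c$. Use the following tests, for $h\in\mathcal H$:

* at level $0$: $(\Pi_0h)1_A1\{k=1\}$ and $(\Pi_0h-1)1_A1\{k=2\}$;
* at level $1\le j\le J$: $(\Pi_jh-\Pi_{j-1}h)1_A1\{k=i\}$ for $i=1,2$.

Level $j$ has at most $2|\mathcal H_j|$ tests. Give each of them weight $2^{-j-2}/|\mathcal H_j|$ and rate $\lambda_j=2^{j-1}w\le1/2$. Let $A^-$ and $A^+$ be the parts of $A$ on which $\kappa=1$ and $\kappa=2$, respectively.

On $A^-$ we have $V\le c$. Therefore
$$\mathbb E[(Y-c-w)h1_{A^-}]\le\mathbb E[(Y-V)h1_{A^-}]-w\,\mathbb E[h1_{A^-}].$$
Expand
$$h=\Pi_0h+\sum_{j=1}^J(\Pi_jh-\Pi_{j-1}h)+(h-\Pi_Jh).$$
The last term contributes at most $\epsilon_J$. Apply Lemma 1 to the others.

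At level $0$, the second-moment term is $w\,\mathbb E[(\Pi_0h)1_{A^-}]\le w\,\mathbb E[h1_{A^-}]+w\epsilon_0$. Its first part cancels the negative term above. At level $j\ge1$, the second-moment term is at most $2\lambda_j\epsilon_{j-1}$. Hence
$$\zeta^-\le w\epsilon_0+\epsilon_J+\sum_{j=1}^J2\lambda_j\epsilon_{j-1}+\sum_{j=0}^J\frac{2\log(2^{j+2}|\mathcal H_j|)+\Lambda}{N\lambda_j}.$$
On $A^+$ we have $V\ge c$, so $(c-w-Y)(1-h)\le(Y-V)(h-1)-w(1-h)$. Expanding $h-1$ gives the same bound for $\zeta^+$.

By (9), (10) and $\mathbf E\Lambda\le1$, this bound has expectation at most
$$\frac{C\Gamma}{Nw}\Big(1+(J+1)w+\sum_{j\ge0}(j+1)2^{-j}\Big)\le\frac{C\Gamma}{Nw}.\qquad∎$$

### A.8 Proof of Corollary 1

Let $e_k(\pi')$ be the excess risk at sample size $2^k$. By Theorem 1,
$$\mathbf E\int_0^1\sum_{k\ge1}\frac{e_k(\pi')}{a_{2^k}\,k^{1+\epsilon}}\,d\pi'<\infty .$$
For almost every $\pi'$, the series is therefore almost surely finite, and its terms tend to zero. It suffices to take $\epsilon$ rational. Finally, $a_n$ changes by at most a constant factor between consecutive powers of two. ∎

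### A.9 Proof of Proposition 2

We may assume $\tau\le1$. Work on the event (2). Let $|\hat t-t|\le\alpha$, $\Delta=\Delta_{h,\hat t}$ and $\lambda=\tau^{1/3}$. Apply (2) at $\hat t$, and use $\sqrt{\tau x}\le\lambda x+\tau/\lambda$. This gives
$$G_t(h)-G_t(g_{\hat t})\le\frac\tau\lambda+\tau+\mathbb E\big[(\lambda+\alpha-|S-\hat t|)|\Delta|\big]\le2\tau^{2/3}+\mathbb E(\lambda+2\alpha-|S-t|)_+ .$$
The right-hand side is non-negative and depends on neither $h$ nor $\hat t$. Its integral over $t\in[0,1]$ is at most $2\tau^{2/3}+(\lambda+2\alpha)^2$. Apply Proposition 1. ∎

### A.10 Proof of Proposition 3

Write $S=s(X,U)$ with $U$ uniform on $[0,1]$, and let $\mu$ be the law of $X$. Let $\ell\ge0$ be the first level at which the $n$ further points lie in distinct dyadic cubes of side $2^{-\ell}$. It is almost surely finite, since $\mu$ has no atoms.

Draw an independent uniform $U_Q$ for each cube $Q$ of this level. Use the score $s(x,U_Q)$ on $Q$. Given $\ell$, the quantity $G_t(\tilde g_t)$ is a sum of independent terms, one per cube. It has mean $G_t(g_t)$ and variance at most $\sigma_\ell^2=\sum_Q\mu(Q)^2$. It remains to prove $\mathbf E\sigma_\ell\le C/n$.

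Fix a level $l$. Put $x_Q=n\mu(Q)/2$ and $b_l=n\sigma_l/2$, so that $\sum_Qx_Q^2=b_l^2$. A Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$. By comparison with a Poisson sample, the probability that the $n$ points occupy distinct cubes is at most
$$2\prod_Q(1+x_Q)e^{-x_Q}\le2\exp\Big(-\frac{b_l^2}{2+2b_l}\Big).$$
Here we used $x-\log(1+x)\ge x^2/(2+2x)$ and $x_Q\le b_l$.

The sequence $b_l$ is non-increasing and tends to zero. If $b_\ell>v>0$, the points occupy distinct cubes at the last level $l$ with $b_l>v$. Thus $\mathbf P(b_\ell>v)\le2e^{-v^2/(2+2v)}$, and so $\mathbf Eb_\ell\le C$. ∎

### A.11 Proof of Proposition 4

Let $P_-$ be the point mass at the midpoint of two distinct points $x$ and $x'$. Consider the two choices of $P_+$ with masses $(1\pm\epsilon)/2$ at $x$ and $(1\mp\epsilon)/2$ at $x'$, where $\epsilon=1/(6\sqrt n)$. These are the positive distributions from the proof of Theorem 4(a). The two sample laws are therefore within total variation distance $1/2$.

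Let $\pi'\le2/3$. A halfspace containing the midpoint has risks summing to at least $2(1-\pi')\ge\pi'$ over the two choices. Any other halfspace misses $x$ or $x'$, so its two risks also sum to at least $\pi'$. By linearity, the same holds for mixtures.

For each choice, a halfspace containing only the heavier point has risk $\pi'(1-\epsilon)/2$. So the two excess risks of any permitted output sum to at least $\pi'\epsilon$. Their expectations then sum to at least $\pi'\epsilon/2$. Integrating over $[0,2/3]$ and taking the worse choice gives $\epsilon/18=1/(108\sqrt n)$. ∎
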